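# Semigraphoid Closures of Two Conditional Independence Statements Are Representable with Four Values per Variable, but Not Always with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený proved that the semigraphoid closure of two conditional independence (CI) statements is the CI-model of some discrete probability measure. We determine how small the state spaces of this measure can be made. Four values per variable always suffice, however many variables there are, and one couple of statements over five variables needs four. The same sharp bound holds for graphoid closures and strictly positive measures. For the least stochastic CI-model containing $m$ statements, the worst-case number of values is still bounded in terms of $m$ alone. However, it is at least $2^{2^{m-1}}$ and has no computable upper bound.

## 1 INTRODUCTION

Pearl (1988) conjectured that every semigraphoid is the CI-model of a probability measure, and every graphoid that of a strictly positive measure. Both conjectures fail in general (Studený 1992). Nevertheless, Studený (1994) showed that the first holds for semigraphoids generated by two statements. The full proof, a long case analysis, appeared in (Studený 1997).

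That theorem leaves the state spaces free. Its proof multiplies together one measure for each statement to be excluded, so the resulting bound on the number of values grows with the number $n$ of variables. Matúš (2004) strengthened the theorem by representing these semigraphoids by linear subspaces over any field. Linear representations cannot remove the growth. If a variable occurs in neither statement, each further variable must lower its conditional rank, so it needs at least $2^{n-1}$ values.

Variables in applications usually have few values, and this restricts their CI-models. Binary variables obey weak transitivity (Pearl 1988), and only 275 of the 1098 types of CI-models over four variables are binary (Šimeček 2026). It is therefore natural to ask whether Studený's theorem survives any fixed bound on the number of values.

We show that it does, and that the least such bound is **four**. We also prove Pearl's second conjecture for graphoids generated by two statements, with the same sharp bound. Graphoid closures have been studied algorithmically by Baioletti *et al.* (2009), and Boege (2022) proved a Gaussian analogue of Studený's theorem for two elementary statements. We know of no earlier positive discrete representation for arbitrary couples.

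From Studený's work the argument uses only two short semigraphoid derivations, so it also gives a new proof of his theorem. The product of measures is replaced by a generic member of a parametrized family, as in Meek's (1995) proof of faithfulness for Bayesian networks. The main task is to find a single family that contains all the necessary counterexamples. We finish by showing how the bound deteriorates for more than two statements.

## 2 BASIC DEFINITIONS AND FACTS

Let $N$ be a finite set of variables. We write unions by juxtaposition and identify a variable with its singleton. The set $T(N)$ consists of the triplets $\langle A,B|C\rangle$ of disjoint subsets of $N$ with $A,B\neq\emptyset$. Such a triplet *separates* two variables if one lies in $A$ and the other in $B$. A triplet $\langle x,y|Z\rangle$ with $x,y\in N$ is *elementary*, and for it we always put $W=xyZ$. Bits are added modulo 2.

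<u>Definition 1</u> (measure, CI-model)
Each variable $t$ has a finite set $\Omega_t$ of values, and $\Omega_S=\prod_{t\in S}\Omega_t$. A *measure over* $S$ is a probability distribution on $\Omega_S$. For a nonnegative function $P$, not necessarily normalized, marginals $P^A$ are obtained by summation. The triplet $\langle A,B|C\rangle$ is *valid* for $P$ if
$$P^{ABC}\,P^{C}=P^{AC}\,P^{BC}.\tag{1}$$
Equivalently, $P^{ABC}$ is a function on $\Omega_{AC}$ times a function on $\Omega_{BC}$. The valid triplets of a measure form the *stochastic CI-model induced* by it. A set of triplets *implies* a triplet if every stochastic CI-model containing the set contains that triplet.

<u>Definition 2</u> (semigraphoid, graphoid, dominance)
A *semigraphoid* is a subset of $T(N)$ closed under interchanging the first two components and under both directions of
$$\langle A,BB'|C\rangle\ \leftrightarrow\ [\,\langle A,B|B'C\rangle\ \&\ \langle A,B'|C\rangle\,].$$
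The right-to-left direction is *contraction*. A *graphoid* is also closed under *intersection*:
$$[\,\langle A,B|B'C\rangle\ \&\ \langle A,B'|BC\rangle\,]\ \rightarrow\ \langle A,BB'|C\rangle.$$
The (semi)graphoid *closure* of a set is the least (semi)graphoid containing it. The triplet $\langle A,B|C\rangle$ *dominates* $\langle x,y|Z\rangle$ if it separates $x$ and $y$ and $C\subset Z\subset ABC$.

Every measure induces a semigraphoid, and every strictly positive measure induces a graphoid. The following fact is due to Matúš (1992); see also (Studený 2005, Lemma 2.2).

<u>Lemma 1</u>
A semigraphoid contains a triplet iff it contains all elementary triplets dominated by it.

We now fix a couple $u=\langle A,B|C\rangle$, $v=\langle I,J|K\rangle$ and put
$$D=ABC,\qquad E=IJK,\qquad R=D\cap E,$$
$$C_0=C\setminus E,\qquad K_0=K\setminus D,\qquad \delta=|C_0|+|K_0|.$$
The set $R$ is covered by the four sets
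$$R_{XY}=XC\cap YK,\qquad X\in\{A,B\},\ Y\in\{I,J\}.$$
Two variables of $R$ lie in a common $R_{XY}$ iff neither $u$ nor $v$ separates them. We call the four sets $X\cap Y$ *corners*. The *sides*, indexed modulo 4, are
$$S_1=A\cap K,\qquad S_2=C\cap I,\qquad S_3=B\cap K,\qquad S_4=C\cap J.$$
Finally, put $L=S_1S_2(C\cap K)$ and
$$w=\langle A\cap I,\ B\cup(AC\cap J)\ |\ L\rangle .$$

<u>Lemma 2</u> (Studený 1994, Lemma 3, triplets 7 and 11)
Let $\delta=0$. The two triplets obtained from $w$ by moving $S_3$, respectively $S_4$, from the second component to the third belong to the semigraphoid closure of $\{u,v\}$, provided they lie in $T(N)$.

## 3 MAIN RESULTS

We begin with a way of merging counterexamples without enlarging the state spaces. In our constructions every $\Omega_t$ contains $0$ and $1$. Put $u'=\langle A\cap R,B\cap R|C\rangle$ and $v'=\langle I\cap R,J\cap R|K\rangle$. Each is regarded as valid if one of its first two components is empty.

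<u>Definition 3</u> (family, witness)
A *family* consists of functions $\alpha_\theta$ on $\Omega_{RC}$ and $\beta_\theta$ on $\Omega_{RK}$ whose values are rational functions of a real parameter vector $\theta$. For all $\theta$ in some nonempty open set $\Theta$ we require that:

- both functions are nonnegative, and positive at all 0–1 configurations;
- they have the same marginal $\mu_\theta$ on $R$;
- $u'$ is valid for $\alpha_\theta$, and $v'$ is valid for $\beta_\theta$.

A *witness over* $D$ is a measure over $D$ for which $u$ is valid and whose marginal on $RC$ is proportional to some $\alpha_\theta$. Here $\theta$ need not lie in $\Theta$, as long as the rational functions are defined there. A *witness over* $E$ is defined likewise from $v$ and $\beta_\theta$.

<u>Lemma 3</u>
For every family there is a measure $P$ over $N$, on the given state spaces, for which $u$ and $v$ are valid and the following elementary triplets are invalid:

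a) those that are invalid for some witness;

b) those with $W\not\subset D$ and $W\not\subset E$.

If $\alpha_\theta$ and $\beta_\theta$ are strictly positive for $\theta\in\Theta$, then $P$ can be taken strictly positive.

*Proof:* Introduce four stochastic kernels as further parameters. They generate $A\setminus E$ from $(A\cap R)C$, $B\setminus E$ from $(B\cap R)C$, $I\setminus D$ from $(I\cap R)K$, and $J\setminus D$ from $(J\cap R)K$. For $\theta\in\Theta$ let $P$ be proportional to the product of $\alpha_\theta\beta_\theta/\mu_\theta$ and the four kernels, with $0/0=0$. Thus the variables outside $DE$ are independent and uniform.

Up to normalization, $P^D$ is $\alpha_\theta$ times the first two kernels, so $u$ is valid. Every witness over $D$ has this form too: since $u$ is valid for it, its own conditional probabilities serve as kernels. The same applies to $E$ and $v$.

Hence, for each triplet in a), some instance of (1) has a difference of sides that is a nonzero rational function on the affine space of all parameters. A finite product of such functions cannot vanish on a nonempty open set. We can therefore choose $\theta\in\Theta$ and strictly positive kernels that make all triplets in a) invalid. This $P$ is positive on $\{0,1\}^N$, and everywhere if $\alpha_\theta$ and $\beta_\theta$ are.

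Suppose a triplet from b) is still valid. Let $\chi_W(\omega)=\prod_{t\in W}(-1)^{\omega_t}$ on $\{0,1\}^N$, and $\chi_W=0$ elsewhere. The marginal of $\chi_W$ on any set not containing $W$ vanishes. So adding $\varepsilon\chi_W$ to $P$ keeps the marginals on $D$, $E$, $xZ$, $yZ$ and $Z$. It changes $P^W$ at the zero configuration, where $P^Z>0$, so the triplet becomes invalid. A small $\varepsilon\ne0$ preserves positivity and all earlier invalidities. Repeat this step as often as needed. □

We first treat $\delta=0$, where $RC=RK=R$. The *binary family* has all $\Omega_t=\{0,1\}$ and
$$\alpha=\beta=\psi^{AI}\psi^{AJ}\psi^{BI}\psi^{BJ}.\tag{2}$$
Its parameters are the values of arbitrary functions $\psi^{XY}$ on $\Omega_{R_{XY}}$, and $\Theta$ consists of the positive parameters. Grouping the factors in the two obvious ways shows that $u'$ and $v'$ are valid.

<u>Lemma 4</u>
Let $\delta=0$, and let $\langle x,y|Z\rangle$ with $W\subset D$ be valid for all witnesses over $D$ of the binary family. Then it is dominated by $u$, by $v$, or, after possibly interchanging $A\leftrightarrow B$ and $I\leftrightarrow J$, by $w$.

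*Proof:* Define a graph on $RW\setminus Z$ by joining two vertices if they lie in a common *clique*. The cliques are the four sets $R_{XY}$, the set $AC$ if $W$ meets $A\setminus E$, and the set $BC$ if $W$ meets $B\setminus E$.

Suppose $x$ and $y$ are connected, and take a shortest path between them. It has at most two vertices in any clique. Call an edge of the path *ordinary* if it lies in some $R_{XY}$. Assign every other edge to a clique $AC$ or $BC$ containing it. Each of these two receives at most one edge.

Define a random vector $\xi$ over $D$ as follows. The path vertices in $R$ are fair bits, independent except that the ends of each ordinary edge are equal. The other variables of $R$ are $0$. This law has the form (2), up to normalization, with 0–1 factors. Now let $st$ be the edge assigned to $AC$, if there is one.

- If one end, say $s$, lies in $A\setminus E$, put $\xi_s=\xi_t$. Use a new fair bit if both ends lie there.
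- Otherwise choose $z\in W\cap(A\setminus E)$ and put $\xi_z=\xi_s+\xi_t$. As $z$ cannot be a third path vertex in $AC$, we have $z\in Z$.

Treat $BC$ in the same way, and set all remaining variables to $0$. The law of $\xi$ is a witness. Given $\xi_Z=0$, all variables on the path equal one fair bit, contrary to the hypothesis.

So $x$ and $y$ lie in different components $\Gamma_x$ and $\Gamma_y$. Suppose first that one of them, say $\Gamma_x$, misses $CK$. We may assume $x\in A$.

- If $W$ meets $A\setminus E$, the clique $AC$ forces $C\subset Z$ and $y\in B$. Thus $u$ dominates the triplet.
- Otherwise we may assume $x\in A\cap I$. The clique $R_{AI}=(A\cap I)L$ forces $L\subset Z$ and $y\notin A\cap I$. Since $W$ misses $A\setminus E$, the triplet is dominated by $w$.

Suppose finally that there are $s\in\Gamma_x\cap CK$ and $t\in\Gamma_y\cap CK$. They are nonadjacent, so $u$ or $v$ separates them.

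If $u$ does, then $s,t\in K$, and any vertex in $C$ would be adjacent to both. Hence $C\subset Z$. No edge joins $A$ to $B$, so $u$ separates $x$ and $y$ and dominates the triplet.

If $v$ does, then $s,t\in C$. Neither $AC$ nor $BC$ has then been added as a clique, so $W\subset R$. The preceding argument, with $u$ and $v$ interchanged, shows that $v$ dominates the triplet. □

The binary family will represent the graphoid closure. For the semigraphoid closure we must also violate intersection. We do so by forbidding certain configurations along the cycle of four sides, a device that goes back to Moussouris (1974).

<u>Lemma 5</u>
Let $\delta=0$.

a) The graphoid closure of $\{u,v\}$ is induced by a strictly positive binary measure.

b) The semigraphoid closure is induced by a measure in which the variables of the sides have at most three values and all others have two.

*Proof:* a) We check that $w$, if it lies in $T(N)$, belongs to the graphoid closure. If $S_3$ or $S_4$ is empty, this is Lemma 2. Otherwise Lemma 2 gives $\langle A\cap I,S_3|LS_4\rangle$ and $\langle A\cap I,S_4|LS_3\rangle$. Intersection yields $\langle A\cap I,S_4|L\rangle$, and contraction with the second triplet of Lemma 2 yields $w$.

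Apply Lemma 3 to the binary family. The resulting measure induces a graphoid containing $u$ and $v$. By Lemma 4 and its version with $u\leftrightarrow v$, all its valid elementary triplets lie in the graphoid closure. Lemma 1 finishes the proof of a).

b) If $C\subset K$ or $K\subset C$, then $S_4$ or $S_3$ is empty, also after any of the interchanges. Intersection was then not used above, and the measure from a) works. So assume that $S_2S_4$ and $S_1S_3$ are both nonempty.

Give the variables of the sides the values $0,1,2$. Call a side *full* in a configuration if all its variables equal $2$; an empty side is always full. Let $H\subset\Omega_R$ be defined by three conditions:

1. if $S_i$ is nonempty and full, then no variable of $S_{i+1}$ equals $1$ and no variable of $S_{i-1}$ equals $0$;
2. $S_2$ and $S_4$ are not both full;
3. $S_1$ and $S_3$ are not both full.

Then $H\supset\{0,1\}^R$. Let $\omega^*$ equal $2$ on the sides and $0$ on the rest of $R$. With one more parameter $\lambda$, put
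$$\alpha=\beta=\mathbf 1_H\,\psi^{AI}\psi^{AJ}\psi^{BI}\psi^{BJ}+\lambda\,\mathbf 1_{\{\omega^*\}}.\tag{3}$$

We verify $u'$ for nonnegative parameters. Condition 1 is a conjunction of constraints on pairs of consecutive sides, and each such pair lies in $AC$ or in $BC$. Condition 2 concerns $C$ only. If $S_1$ or $S_3$ is empty, condition 3 concerns only $B$ or only $A$. Otherwise it is redundant, since by condition 1 the fullness of $S_1$ and $S_3$ forces that of $S_2$ and $S_4$. So the first summand of (3) factorizes over $AC$ and $BC$. No point of $H$ agrees with $\omega^*$ on $C$, so adding the second summand preserves $u'$.

The same argument, with indices shifted by one, verifies $v'$. Thus (3) is a family. It retains all witnesses of the binary family: take $\lambda=0$ and extend the factors by zero.

By Lemmas 1–4 it remains to find a witness against a triplet $\langle x,y|Z\rangle$ dominated by $w$, where $x\in A\cap I$, $S_3\not\subset Z$ and $S_4\not\subset Z$. The other cases are symmetric, because each interchange alters $H$ at most by swapping the values $0$ and $1$ on the sides.

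Choose $s\in S_3\setminus Z$ and $t\in S_4\setminus Z$, with $y\in\{s,t\}$ if $y\in S_3S_4$. Obtain $\omega'$ from $\omega^*$ by setting $\omega'_s=0$ and $\omega'_t=\omega'_x=1$, and also $\omega'_y=1$ if $y$ lies in a corner. In $\omega'$ exactly the sides $S_1$ and $S_2$ are full, $S_3$ contains no $1$, and $S_4$ contains no $0$. Hence $\omega'\in H$, and the uniform measure on $\{\omega^*,\omega'\}$ has the form (3).

Extend this measure to $D$ by zeros, except that if $y\in B\setminus E$, then $y$ indicates whether $s$ equals $0$. The result is a witness. Its two points agree on $Z$ and differ at both $x$ and $y$, so the triplet is invalid for it. □

Now let $\delta\ge1$. By symmetry we assume $K_0\neq\emptyset$. All variables are binary, except that for $\delta=1$ the single variable of $K_0$ has four values. Put
$$\Lambda=\{0,1\}^2\ \text{ if } C_0=\emptyset,\qquad \Lambda=\{(0,0),(1,1)\}\ \text{ if } C_0\ne\emptyset .$$
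In both cases $|\Lambda|$ divides $d=|\Omega_{K_0}|$. This is the only place where the fourth value is used.

Take as parameters two functions $\psi^{XY}_0,\psi^{XY}_1$ on each $\Omega_{R_{XY}}$. For $h=(h_1,h_2)\in\Lambda$ put
$$f_h=\psi^{AI}_{h_1}\psi^{BI}_{h_2},\qquad g_h=\psi^{AJ}_{h_1}\psi^{BJ}_{h_2},\qquad \mu=\sum_{h\in\Lambda}f_hg_h .$$
List every $h$ exactly $d/|\Lambda|$ times. Along this list form a column vector $f$ from the $f_h$ and a row vector $g$ from the $g_h$.

We use the familiar freedom to change basis in a matrix factorization. For each $c\in\Omega_{K\cap R}$ take as a further parameter an invertible $d\times d$ matrix $G_c$, with rows indexed by $\Omega_{K_0}$. For $\omega\in\Omega_R$, $\kappa\in\Omega_{K_0}$ and $c=\omega_{K\cap R}$ define
$$\beta(\omega,\kappa)=\frac{|\Lambda|}{d}\,\big(G_cf(\omega)\big)_\kappa\,\big(g(\omega)G_c^{-1}\big)_\kappa .\tag{4}$$
Summing over $\kappa$ gives $\mu$. The first bracket involves only variables of $IK$ and the second only variables of $JK$, which gives $v'$.

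If $C_0=\emptyset$, put $\alpha=\mu$. Then $u'$ holds because
$$\mu=\Big(\sum_{e=0}^1\psi^{AI}_e\psi^{AJ}_e\Big)\Big(\sum_{e=0}^1\psi^{BI}_e\psi^{BJ}_e\Big).\tag{5}$$
If $C_0\neq\emptyset$, then $\mu=\sum_e\prod_{X,Y}\psi^{XY}_e$ is symmetric in $u$ and $v$. We then define $\alpha$ by (4) with $u\leftrightarrow v$, using new matrices.

For positive $\psi$'s and identity matrices, $\alpha$ and $\beta$ are strictly positive. They remain so nearby, and we have a family.

<u>Lemma 6</u>
Let $h$ be uniform on $\Lambda$, and let $\xi=\xi(h)$ be a 0–1 vector indexed by $E$. Suppose that:

(i) each variable of $R$ is a function of $h_1$ alone or of $h_2$ alone, those in $A$ of $h_1$ and those in $B$ of $h_2$;

(ii) $\xi_I$ or $\xi_J$ is a function of $\xi_K$.

Then the law of $\xi$ is a witness over $E$ for this family.

*Proof:* By (ii), $v$ is valid. By (i), we can split $R$ into a subset of $AC$ determined by $h_1$ and a subset of $BC$ determined by $h_2$. Let $\psi^{AY}_e$ indicate that the variables of the first subset lying in $YK$ take the values prescribed by $h_1=e$. Define $\psi^{BY}_e$ likewise from the second subset. Then $f_h$ and $g_h$ indicate agreement with $\xi(h)$ on $IK\cap R$ and on $JK\cap R$, respectively.

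Suppose $\xi_J$ is a function of $\xi_K$, and fix $c$. Let $r_\kappa$ be the 0–1 row vector marking the positions of those $h$ for which $\xi_K(h)=(c,\kappa)$. The nonzero $r_\kappa$ have disjoint supports. Take them as the corresponding rows of $G_c$, and choose the other rows to make $G_c$ invertible.

Let $\omega_{K\cap R}=c$. The entries of $g(\omega)$ vanish at unmarked positions. At the positions marked by $r_\kappa$ they have a common value $\gamma_\kappa$, since $\xi_K$ determines $\xi_J$. Put $\gamma_\kappa=0$ if $r_\kappa=0$. Then $g(\omega)=\sum_\kappa\gamma_\kappa r_\kappa$, so $(g(\omega)G_c^{-1})_\kappa=\gamma_\kappa$. Therefore
$$\beta(\omega,\kappa)=\sum_{h:\ \xi_K(h)=(c,\kappa)}f_h(\omega)g_h(\omega)=\big|\{h\in\Lambda:\ \xi_{RK}(h)=(\omega,\kappa)\}\big|,$$
as required. If instead $\xi_I$ is a function of $\xi_K$, use the inverse transposes of these matrices, which exchanges the roles of $f$ and $g$. □

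<u>Lemma 7</u>
Let $\delta\ge1$. On the state spaces just specified there is a strictly positive measure whose valid elementary triplets are exactly those dominated by $u$ or by $v$.

*Proof:* Let $\langle x,y|Z\rangle$ be dominated by neither. By Lemma 3 it suffices to find a witness against it when $W\subset D$ or $W\subset E$. In each witness below, unmentioned variables are $0$. Given $\xi_Z=0$, the variables $\xi_x$ and $\xi_y$ will equal one fair bit, so the triplet is invalid.

If $W\subset E$ and $v$ separates $x$ and $y$, then $K\setminus W\neq\emptyset$, since $v$ does not dominate the triplet. The same holds for $D$, $u$ and $C$.

*Case 1: $C_0\neq\emptyset$.* The family is symmetric in $u$ and $v$, so assume $W\subset E$. If $v$ separates $x$ and $y$, put $S=xyt$ with $t\in K\setminus W$. Otherwise put $S=xy$. Let all variables of $S$ equal the bit $h_1=h_2$. The set $S$ meets $K$ or misses one of $I,J$, so Lemma 6 applies.

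*Case 2: $C_0=\emptyset$ and $W\subset D$.* If $u$ separates $x$ and $y$, put $S=xyt$ with $t\in C\setminus W$. Otherwise put $S=xy$. Let all variables of $S$ equal one fair bit. The set $S$ meets $C$ or misses one of $A,B$, so $u$ is valid.

Let $\psi_e^{XY}$ indicate the configuration of $R_{XY}$ that equals $e$ on $S$ and $0$ elsewhere. If $S$ meets $C$, the cross terms in (5) vanish. If not, the two summands in one of its brackets coincide. Either way, $\mu$ is proportional to the law of $\xi_R$, and we have a witness over $D$.

In the two remaining cases $C_0=\emptyset$, $W\subset E$ and $W\not\subset D$. We fix $k\in K_0$ and apply Lemma 6. Condition (i) will hold by construction, so we check only (ii).

*Case 3: $u$ does not separate $x$ and $y$.* We may assume $x,y\notin B$. Put $\xi_x=\xi_y=h_1$. If $v$ does not separate $x$ and $y$, then $\xi_I$ or $\xi_J$ is constant. Otherwise take $t\in K\setminus W$. If $t\notin B$, put $\xi_t=h_1$. If $t\in B$, put $\xi_t=h_2$ and $\xi_k=h_1+h_2$. In both situations $\xi_K$ determines $\xi$.

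*Case 4: $u$ separates $x$ and $y$.* Say $x\in A$ and $y\in B$. Choose $z\in Z\setminus D$, taking it in $K_0$ if possible. Put $\xi_x=h_1$, $\xi_y=h_2$ and $\xi_z=h_1+h_2$.

- If $v$ does not separate $x$ and $y$, put also $\xi_k=h_1+h_2$. One of $I,J$ misses $xy$. Its only possible nonconstant variable is $z$, which copies $k$.
- If $v$ separates them and $z\in K_0$, take $t\in K\setminus W$. Put $\xi_t=h_2$ if $t\in B$, and $\xi_t=h_1$ otherwise. Then $\xi_K$ determines $h$.
- If $v$ separates them and $z\notin K_0$, then $k\notin W$ and $z\in IJ$. Whichever of $I,J$ does not contain $z$ has exactly one nonconstant variable, namely $x$ or $y$. Let $\xi_k$ copy it. □

The lower bound rests on the rank of a Kronecker product. We state it for any number of triplets.

<u>Lemma 8</u>
Let $m\ge1$. Take a variable $k$ and variables $p_\sigma,q_\sigma$ for $\sigma\in\{0,1\}^{m-1}$. Put $N_{ie}=\{p_\sigma,q_\sigma:\sigma_i=e\}$, and consider the $m$ triplets
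$$\langle N_{i0},N_{i1}|\emptyset\rangle\quad(1\le i<m),\qquad \langle\{p_\sigma\}_\sigma,\{q_\sigma\}_\sigma\,|\,k\rangle .$$
They imply none of the triplets $\langle p_\sigma,q_\sigma|\emptyset\rangle$. If the $m$ triplets are valid for a measure and no $\langle p_\sigma,q_\sigma|\emptyset\rangle$ is, then $|\Omega_k|\ge2^{2^{m-1}}$.

*Proof:* For the first claim, let $p_\sigma=q_\sigma$ be fair bits, independent for different $\sigma$, and let $k$ list them all.

For the second, apply the marginal independences one after another. They show that the $2^{m-1}$ pairs $(p_\sigma,q_\sigma)$ are mutually independent. So the joint probability matrix of $(p_\sigma)_\sigma$ against $(q_\sigma)_\sigma$ is the Kronecker product of the matrices of the pairs. Each factor has rank at least 2, so the product has rank at least $2^{2^{m-1}}$. By the last triplet, it is a sum of $|\Omega_k|$ matrices of rank at most 1. □

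We can now state the main result.

**THEOREM 1**
Let $u,v\in T(N)$.

a) If $\delta=0$, their semigraphoid closure is induced by a measure with at most three values per variable. Their graphoid closure is induced by a strictly positive binary measure.

b) If $\delta=1$, the two closures coincide. They are induced by a strictly positive measure in which one variable has four values and the others are binary.

c) If $\delta\ge2$, the two closures coincide and are induced by a strictly positive binary measure.

For some couple with $\delta=0$, the semigraphoid closure is induced by no binary measure. For some couple with $\delta=1$, the common closure is induced by no measure with at most three values per variable.

*Proof:* Part a) is Lemma 5. For $\delta\ge1$, the measure of Lemma 7 induces the semigraphoid closure, by Lemma 1. It is strictly positive, so this closure is a graphoid. This proves b) and c).

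For sharpness at $\delta=1$, apply Lemma 8 with $m=2$, that is, to
$$u=\langle p_0q_0,\,p_1q_1|\emptyset\rangle,\qquad v=\langle p_0p_1,\,q_0q_1|k\rangle.\tag{6}$$
In every measure inducing their closure, $k$ has at least four values.

For $\delta=0$ take $N=\{p,s,t,o\}$, $u=\langle p,s|t\rangle$ and $v=\langle p,t|s\rangle$. The semigraphoid closure contains only these triplets and their mirror images. Suppose both are valid and $s$ is binary. If $s$ is a function of $t$, then $\langle s,o|t\rangle$ is valid. Otherwise some value $\tau$ of $t$ occurs with both values of $s$. The conditional law of $p$ given either value of $s$ then equals its law given $t=\tau$, so $\langle p,s|\emptyset\rangle$ is valid. In both cases the CI-model is larger than the closure. □

The theorem and its witnesses also give completeness results for inference rules with a single consequent.

<u>Corollary</u>
Consider an inference rule with at most two antecedents.

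a) If it holds for all strictly positive measures, it is derivable from the graphoid rules.

b) If it holds for all binary measures, it is derivable from the semigraphoid rules.

In contrast, some rule with three antecedents holds for all measures with at most three values per variable, but not for all measures.

*Proof:* Part a) follows from Theorem 1, as does b) for $\delta\ge2$.

For the rest of b), take an elementary triplet outside the semigraphoid closure. If $W$ lies in neither $D$ nor $E$, add $\varepsilon\chi_W$ to the uniform binary measure. Otherwise use the witness from the proof of Lemma 5 or Lemma 7, in which no variable takes more than two values. Extend it to $N$ by constants, except that in Case 2 of Lemma 7 the variable of $K_0$ copies the fair bit. Both $u$ and $v$ are then valid.

For the last claim, add the antecedent $\langle z,p_0p_1|q_0q_1\rangle$ to (6), and take the consequent $\langle p_0,p_1|z\rangle$. If $k$ has at most three values, Lemma 8 gives, say, $\langle p_0,q_0|\emptyset\rangle$. Contraction with $\langle p_0,p_1q_1|q_0\rangle$ and then with $\langle p_0,z|q_0p_1q_1\rangle$ yields $\langle p_0,q_0p_1q_1z|\emptyset\rangle$, and hence the consequent. The rule fails when $p_0=q_0$ and $p_1=q_1$ are two independent fair bits, $k=(p_0,p_1)$ and $z=q_0+q_1$. □

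For more than two triplets the semigraphoid closure need not be stochastic. Its natural replacement is the set of implied triplets. This is the least stochastic CI-model containing the given ones, because a variable-by-variable product of independent random vectors induces the intersection of their CI-models. Let $q(m)$ be the least number of values per variable that suffices to induce this model for every $N$ and every $m$ triplets in $T(N)$.

**THEOREM 2**
The number $q(m)$ is finite for every $m\ge1$. It satisfies $q(m)\ge2^{2^{m-1}}$, with equality for $m=1,2$. No computable function bounds $q$ from above.

*Proof:* The lower bound is Lemma 8, and Theorem 1 gives $q(2)=4$. Taking $u=v$ in the proof of Lemma 5, where then $C=K$, gives $q(1)=2$.

We prove finiteness. The *type* $\tau(t)\in\{1,2,3,4\}^m$ of a variable records, for each given triplet, which component contains it, with $4$ meaning none. For an elementary triplet $e$, define $\rho_e(t)\in\{1,2,3,4\}$ in the same way. The *pattern* of $e$ is
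$$\pi=\{(\tau(t),\rho_e(t)):t\in N\}\subset\{1,2,3,4\}^{m+1}.$$
Regard $\pi$ as a set of variables, on which its coordinates define $m+1$ triplets. Suppose $e$ is not implied. Grouping the variables of a counterexample gives a random vector $(\eta_a)_{a\in\pi}$ for which the first $m$ triplets are valid and the last is not. Fix one such $\eta$ for each pattern that admits one. These finitely many choices depend on $m$ only.

Let $\pi$ be the pattern of a non-implied elementary triplet over $N$. Independently of $\eta$, choose $\rho:N\to\{1,2,3,4\}$ uniformly among the maps with $\{(\tau(t),\rho(t)):t\in N\}=\pi$. The restrictions of $\rho$ to different type classes are independent. Put
$$\xi_t=\big(\rho(t),\ \eta_{(\tau(t),\rho(t))}\big).$$
On a type class, $\xi$ carries exactly the restriction of $\rho$ together with all $\eta_a$ of that type. Hence the $m$ given triplets are valid for $\xi$.

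Let $e=\langle x,y|Z\rangle$ be any elementary triplet with pattern $\pi$. The event that $\rho=\rho_e$ on $W$ has positive probability and is independent of $\eta$. It is an intersection of events concerning $\xi_x$, $\xi_y$ and $\xi_Z$ separately, so conditioning on it would preserve the validity of $e$. But on this event $e$ becomes the last triplet for $\eta$. So $e$ is invalid for $\xi$.

Take the product of these vectors $\xi$, one for each pattern of a non-implied elementary triplet. By Lemma 1 it induces the required model, and its state spaces are bounded in terms of $m$.

Finally, a computable bound on $q$ would reduce the implication problem to measures on known finite state spaces. That problem is decidable by Tarski's (1951) theorem on real closed fields. However, Li (2023, Theorem 3) proved that implication between triplets of disjoint sets is undecidable for finite-valued random variables. □

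## 4 CONCLUSION

Studený's theorem remains true when every variable is limited to four values, and the couple (6) shows that the limit cannot be lowered to three. The same holds for graphoids and strictly positive measures. For every fixed number $m$ of statements, the least stochastic CI-model containing them also has a representation whose number of values does not depend on the number of variables. No bound on this number can be computed from $m$.

Theorem 1 gives the worst case for each value of $\delta$. It leaves open which individual couples need two, three or four values. We also do not know whether $q(3)$ equals its lower bound $16$.
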